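# SHARP LINEAR RATE OF THE MODIFIED MANN ITERATION UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive mapping in a real Hilbert space, with $\sum(k_n-1)<\infty$ and a nonempty fixed point set $F(T)$, and suppose that $\operatorname{dist}(x,F(T))\le\kappa\|x-Tx\|$ with $\kappa\ge1$. For steps bounded away from $0$ and $1$, we prove that the modified Mann iteration converges strongly at the nonasymptotic rate $O(\exp(-cn\kappa^{-2/3}))$, where $c$ depends only on the step bounds and on $\prod k_n$. The known rate of the ordinary Mann iteration for nonexpansive mappings has $\kappa^{-2}$ in place of $\kappa^{-2/3}$. For every constant step, an infinite-dimensional nonexpansive example shows that the exponent $2/3$ is optimal, even asymptotically. In contrast, if the step is $1/2$ and $T$ is of class $C^2$ near an interior limit point, then the asymptotic convergence factor is at most $4^{-1/3}$ for every $\kappa$, and this constant is attained.

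**Key Words and Phrases:** Modified Mann iteration, asymptotically nonexpansive mappings, error bound, linear convergence, Hilbert spaces.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65J15.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Following Goebel and Kirk [8], we call $T:C\to C$ asymptotically nonexpansive if
$$\|T^nx-T^ny\|\le k_n\|x-y\|\quad\forall x,y\in C,\ n\ge1,$$
where $k_n\ge1$ and $k_n\to1$. The case $k_n\equiv1$ is that of a nonexpansive mapping. We assume that the fixed point set $F(T)$ is nonempty and write $\delta(x):=\operatorname{dist}(x,F(T))$.

The modified Mann iteration of Schu [14] is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n,\qquad x_1\in C,\tag{1.1}$$
and its classical hypotheses are
$$0<a\le\alpha_n\le b<1,\qquad \sum_{n=1}^\infty(k_n-1)<\infty.\tag{1.2}$$
It is modelled on the Krasnoselskii-Mann iteration
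$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n.\tag{1.3}$$
The power $T^n$ is usually regarded as a device for coping with the constants $k_n$. However, the two iterations behave differently even for an isometry.

**Example 1.1.** Let $T$ be the rotation of the plane through a small angle $\theta>0$, and let $\alpha_n\equiv1/2$. Each step of (1.3) multiplies the norm by $\cos(\theta/2)$, so halving the norm takes about $\theta^{-2}$ steps. For (1.1) we have
$$\|x_{n+1}\|=\|x_1\|\prod_{j=1}^n|\cos(j\theta/2)|,$$
and about $\theta^{-2/3}$ steps suffice.

Schu [14] proved weak convergence of (1.1) on bounded sets. Kohlenbach and Leuştean [9] obtained approximate fixed point bounds for it in uniformly convex hyperbolic spaces. In Hilbert spaces, Shehu gave the following rate.

**Theorem 1.2.** (see [15, Thm. 3.1]) *Under (1.2), the sequence (1.1) satisfies*
$$\min_{1\le j\le n}\|x_j-T^jx_j\|=O(1/\sqrt n),\qquad\min_{1\le j\le n}\|x_j-Tx_j\|=O(1/\sqrt n).$$

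This parallels the bounds of [2, 6, 12] for (1.3). The rate theory of (1.3) has a second part, which concerns the error bound
$$\delta(x)\le\kappa\|x-Tx\|\quad\forall x\in C,\qquad\kappa\ge1.\tag{1.4}$$
Its local versions are known as metric subregularity and bounded linear regularity. For nonexpansive $T$, it makes (1.3) converge linearly:
$$\delta(x_{n+1})^2\le\big(1-\alpha_n(1-\alpha_n)\kappa^{-2}\big)\delta(x_n)^2;$$
see [3, Lem. 3.8] and [12, Thm. 3]. Rotations give equality. Hölder error bounds and general moduli of regularity are treated in [4, 10]. Inserting (1.4) into the estimates of [15] gives a factor $1-c\kappa^{-2}$ for (1.1) as well, and we know of no better bound in the literature.

In this paper we ask how much the powers in (1.1) gain under an error bound. The answer has three parts.

- Under (1.2) and (1.4), the error is $O(\exp(-cn\kappa^{-2/3}))$, with $c$ depending only on $a$, $b$ and $\prod k_n$ (Theorem 3.2). Thus the gain seen in Example 1.1 holds for all such mappings.
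- For each constant step and all large $\kappa$, there is a nonexpansive mapping in an infinite-dimensional space that satisfies (1.4) and has an iteration with asymptotic factor $\exp(-c'\kappa^{-2/3})$ (Theorem 3.4).
- For mappings that are smooth at an interior limit, the asymptotic factor has a bound below $1$ that does not involve $\kappa$. For $C^2$ mappings and step $1/2$, the best such bound is $4^{-1/3}$ (Theorem 3.5). In particular, rotations cannot give the preceding lower bound.

Section 2 contains the auxiliary lemmas. The three theorems are proved in Section 3, and Section 4 records what remains open.

## 2. Preliminaries

From now on (1.2) holds and $\{x_n\}$ is generated by (1.1). Put $k_0:=1$ and
$$K:=\prod_{n\ge1}k_n,\qquad\nu:=\min\{a(1-a),b(1-b)\},$$
$$d_n:=\|x_n-T^nx_n\|,\qquad E_n:=\delta(x_n)^2\prod_{j\ge n}k_j^2 .$$
Unless stated otherwise, $u\lesssim v$ means $u\le Bv$ with $B$ depending only on $a,b,K$. Note that
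$$\|x_{n+1}-x_n\|\le d_n,\qquad \delta(x_n)^2\le E_n\le K^2\delta(x_n)^2.$$

**Lemma 2.1.** (cf. [15]) *We have $\nu d_n^2\le E_n-E_{n+1}$. Moreover, $\|x_n-p\|\le K\|x_j-p\|$ for $p\in F(T)$ and $n\ge j$.*

*Proof.* Expanding the square gives $\|x_{n+1}-p\|^2\le k_n^2\|x_n-p\|^2-\nu d_n^2$. Take the infimum over $p$ for the first assertion, and iterate for the second. ∎

**Lemma 2.2.** (Kirszbraun-Valentine, see [17]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma turns a long orbit of small diameter into a point with small residual. Its proof combines ergodic means, as in Baillon [1], with Browder's implicit approximation [5].

**Lemma 2.3.** *Let $M\ge1$ be an integer, and suppose that $x\in C$ satisfies $\|T^lx-x\|\le r$ for $0\le l\le M$. Then there is $z\in C$ with*
$$\|z-x\|+M\|z-Tz\|\lesssim r.$$

*Proof.* Put $\sigma:=K^2$, so that $\sum_l(k_l^2-1)\le\sigma$. If $M<9\sigma$, take $z=x$. Assume $M\ge9\sigma$.

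For real $m\ge9\sigma$, let $G_m$ be a geometric random variable with
$$\mathbb P(G_m=l)=w_l:=\tfrac1m(1-\tfrac1m)^{l-1},\qquad l\ge1.$$
Orbits are bounded, so $A_my:=\mathbb E\,T^{G_m}y$ defines a self-mapping of $C$. Since $\mathbb E\,k_{G_m}^2\le1+\sigma/m$, this mapping is $(1+\sigma/m)$-Lipschitz.

*Step 1.* For every $y\in C$,
$$V:=\mathbb E\|T^{G_m}y-y\|^2\le4\|A_my-y\|^2.\tag{2.1}$$
Indeed, $w_{s+l}=w_l(1-1/m)^s$ and $\sum_sw_s(1-1/m)^s\le1/2$. Hence
$$V-\|A_my-y\|^2=\sum_{s,l\ge1}w_sw_{s+l}\|T^sy-T^{s+l}y\|^2\le\Big(\frac12+\frac\sigma m\Big)V\le\frac34V .$$

*Step 2.* Let $y\in C$ and $3\sqrt{\sigma/m}\le\mu\le1$. By the contraction principle, there is $z\in C$ with $(1+\mu)z=A_mz+\mu y$. We claim that
$$\|A_mz-z\|=\mu\|z-y\|\le\tfrac12(1+17\mu)\|A_{2m}y-y\|.\tag{2.2}$$

Put $u:=z-y$, $v:=A_{2m}y-y$ and $G:=G_m$. Let $S$ be independent of $G$, equal to $0$ with probability $1/2$ and distributed as $G_{2m}$ otherwise. Generating functions show that $S+G$ has the law of $G_{2m}$. The vectors
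$$P:=T^Sy-y,\qquad Q:=T^{S+G}y-y,\qquad Z:=T^Gz-z$$
therefore have means $v/2$, $v$ and $\mu u$. By (2.1),
$$\mathbb E\|P\|^2\le\mathbb E\|Q\|^2\le4\|v\|^2,\qquad\mathbb E\|Z\|^2\le4\mu^2\|u\|^2 .$$
Expanding the inequality $\mathbb E\|Q-Z-u\|^2\le(1+\sigma/m)\mathbb E\|P-u\|^2$, we obtain
$$2\mu\|u\|^2\le(1+8\mu)\|u\|\|v\|+\frac\sigma m\big(\|u\|+2\|v\|\big)^2 .$$
If $\|u\|\le\|v\|$, then (2.2) is clear. Otherwise the last term is at most $\mu^2\|u\|^2$. Thus $\mu(2-\mu)\|u\|\le(1+8\mu)\|v\|$, which implies (2.2).

*Step 3.* Let $m_i:=2^{-i}M$, and let $I$ be the last index with $m_I\ge9\sigma$. The numbers
$$\mu_i:=\max\{2^{-i/2},3\sqrt{\sigma/m_i}\},\qquad 1\le i\le I,$$
have sum at most $6$. Start from $z_0:=x$, and obtain $z_i$ from $z_{i-1}$ by Step 2 with parameters $m_i,\mu_i$.

Since $\|T^lx-x\|\le Kr(1+l/M)$ for all $l$, we have $\|A_Mx-x\|\le2Kr$. Now (2.2) gives
$$\|A_{m_i}z_i-z_i\|\lesssim2^{-i}r,\qquad\|z_i-z_{i-1}\|\lesssim2^{-i/2}r .$$
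So $z:=z_I$ satisfies $\|z-x\|\lesssim r$. Finally $m_I<18\sigma$, and the term $l=1$ in (2.1) yields $\|Tz-z\|\lesssim2^{-I}r\lesssim r/M$. ∎

The last lemma is needed only for Theorem 3.5. It concerns relatives of the sine products studied by Sudler [16].

**Lemma 2.4.** *Fix $\varepsilon\in(0,1)$ and put*
$$Q_{j,n}(z):=\prod_{l=j}^{n-1}(1-\alpha_l+\alpha_lz^l),\qquad\Omega_n:=\{z\in\mathbb C:|z|\le1+n^{-2},\ |z-1|\ge\varepsilon\}.$$
*The following hold as $n\to\infty$, uniformly in $1\le j\le n$ and $z\in\Omega_n$.*

(i) $|Q_{j,n}(z)|\le e^{o(n)}(1-2\nu)^{(n-j)/2}$.

(ii) *If $\alpha_l\equiv1/2$, then* $|Q_{j,n}(z)|\le e^{o(n)}e^{j/4}4^{-(n-j)/3}$.

*Proof.* (i) For $l\le n$ we have $|z^l|\le1+O(1/n)$, so
$$|1-\alpha_l+\alpha_lz^l|^2\le1-2\nu+2\nu\operatorname{Re}z^l+O(1/n).$$
The sums $\sum_{l=j}^{n-1}z^l$ are uniformly bounded. The arithmetic-geometric mean inequality gives (i).

(ii) We must bound $\Pi:=\prod_{l=j}^{n-1}|1+z^l|$ by $e^{o(n)}e^{j/4}2^{(n-j)/3}$. By compactness, it suffices to do this along sequences for which $z$ tends to a point $z_0\ne1$ of the closed unit disc.

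Suppose $z_0\ne-1$. Then there is $q\ge1$ such that
$$\prod_{l=0}^{q-1}|1+wz_0^l|\le2^{q/3}\qquad\text{for all }|w|\le1 .$$
If $z_0$ has order $q\ge3$, this holds because the product equals $|1-(-w)^q|$. If $|z_0|<1$, the products are bounded in $q$. In the remaining case, use the maximum principle to reduce to $|w|=1$. Then apply Weyl's equidistribution theorem, uniformly in $w$, to a continuous majorant of $\log|1+e^{it}|$ with mean below $\frac13\log2$. Such a majorant exists because $\log|1+e^{it}|$ has mean zero. Splitting $\Pi$ into blocks of length $q$ now gives the bound.

Suppose $z_0=-1$. For $N\sim n/2$, write $z^4=e^{-\zeta/N}$ with $\zeta/N\to0$. Then $\operatorname{Re}\zeta\ge-o(1)$, and
$$\operatorname{Re}\frac1N\sum_{u=0}^{N-1}z^{4u}=\operatorname{Re}\frac{1-e^{-\zeta}}\zeta+o(1)\ge-\frac14-o(1).$$
Here we used the minimum principle in the right half-plane and $\min_t(\sin t)/t>-1/4$.

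Group the factors of $\Pi$ into $P=\lfloor(n-j)/2\rfloor$ consecutive pairs, with at most one factor left over. We may assume $P\ge1$. Each pair satisfies $|1+z^l||1+z^{l+1}|\le|1-z^{2l}|+o(1)$. Extending the sum to all $l<n$ of the same parity as $j$, we see that the squares of these $P$ products add up to at most $(\frac52+o(1))\frac n2$. Hence
$$\Pi\le e^{o(n)}\Big(\frac52\Big)^{P/2}\Big(\frac n{2P}\Big)^{P/2}\le e^{o(n)}\Big(\frac52\Big)^{(n-j)/4}e^{j/4}.$$
Since $(5/2)^3<2^4$, this proves (ii). ∎

## 3. Main results

The key step does not use an error bound. It says that if $E_n$ hardly decreases during about $m^2$ steps, then some iterate is hardly moved by about $m^3$ applications of $T$. We read the Mann weights as transition probabilities of two independent chains. This idea comes from the analysis of (1.3) by Baillon and Bruck [2] and by Cominetti, Soto and Vaisman [6]. Here the accumulated gap between the chains is used to cancel a power of $T$.

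**Proposition 3.1.** *Let $N,m,M$ be positive integers with $M\ge m^2$. Then there is $n\in[N,N+3m^2)$ such that*
$$\max_{0\le l\le M}\|T^lx_n-x_n\|\lesssim\sqrt{E_N-E_{N+3m^2}}+\frac M{m^3}\sqrt{E_N}.$$

*Proof. Step 1: choice of $n$.* Put
$$\eta:=m^{-2}\sum_{s=N}^{N+3m^2-1}d_s .$$
Lemma 2.1 and the Cauchy-Schwarz inequality give $m\eta\lesssim\sqrt{E_N-E_{N+3m^2}}$.

Let $n$ be the largest minimizer of $\sum_{s=N}^n(d_s-\eta)$ over $N-1\le n<N+3m^2$. This sum is at least $-(n-N+1)\eta$, and its last value is $-2m^2\eta$. Therefore $n\ge N+2m^2-1$. By minimality,
$$\sum_{s=n-t}^nd_s\le(t+1)\eta\qquad(0\le t\le n-N).\tag{3.1}$$

By Lemma 2.1, the set $\{T^lx_i:i\ge N,\ l\ge0\}$ has diameter $\Delta\le2K^2\sqrt{E_N}$. The proposition is thus trivial unless $M\le c_0m^3$, where $c_0=c_0(a)\in(0,1)$ will be chosen small. We assume this inequality.

Put $\psi(l):=\|T^lx_n-x_n\|$ and $M':=\min\{M,\lfloor n/2\rfloor\}\ge m^2$. Let $\bar\psi$ be the average of $\psi$ over $0\le l\le M'$. It suffices to prove
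$$\bar\psi\lesssim m\eta+\Delta M/m^3.\tag{3.2}$$
Indeed, averaging $\psi(l)\le\psi(s)+K\psi(|l-s|)$ over $s$ gives $\psi(l)\lesssim\bar\psi$ for $l\le M'$. If $M'<M$, then $n\le3M'$, so the same bound holds for $l\le n$. For $l=qn+l'\le M$ with $0\le l'<n$, we have $q\le m$, and so
$$\psi(l)\le\psi(l')+Kqd_n\le\psi(l')+Km\eta .$$

*Step 2: two chains.* Set $\alpha_s:=a$ for $s\le0$. Put $y_s:=T^sx_s$ for $s\ge N$, and $y_s:=x_N$ for $s<N$. Then
$$x_j=\sum_{s<j}\pi(j,s)y_s\quad(j\ge N),\qquad\pi(j,s):=\alpha_s\prod_{s<u<j}(1-\alpha_u).\tag{3.3}$$
The numbers $\pi(j,s)$ are the transition probabilities of a strictly decreasing Markov chain on $\mathbb Z$.

Choose $\tau:\mathbb Z\to\mathbb R$ with $\tau(s+1)-\tau(s)=\alpha_s$. For a transition from $j$ to $J$,
$$\mathbb E[\tau(j)-\tau(J)]=\sum_{u<j}\alpha_u\mathbb P(J\le u)=\sum_{u<j}\pi(j,u)=1 .$$
The second moment is at most $2/a^2$, since $j-J$ is dominated by a geometric variable with parameter $a$.

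Put $h:=\lceil7m/a\rceil$ and $j_0:=n-h$. Choose $i_0$ with $4m\le\tau(j_0)-\tau(i_0)\le4m+1$. Let $(i_r)$ and $(j_r)$ be independent chains started at these points. Call $j_r$ *good* if
$$|\tau(j_0)-\tau(j_r)-r|\le m,$$
and define goodness of $i_r$ in the same way, using $i_0$. Let $\mathcal G_r$ be the event that $i_u$ and $j_u$ are good for all $u\le r$, and put $R:=\lfloor M'/(2m)\rfloor$. The maximal inequality for martingales gives
$$1-\mathbb P(\mathcal G_R)\le\frac{4R}{a^2m^2}\lesssim\frac M{m^3}.\tag{3.4}$$

For $r\le R$, a good index lies in $[n-t,n-h]$, where $t:=h+\lceil(R+6m)/a\rceil$. We have $t\lesssim M'/m$, and $t\le m^2$ if $c_0$ is small. Good indices are therefore at least $\max\{N,M'\}$. Whenever the indices involved are good, the definition also gives
$$2m\le j_r-i_r\le h,\qquad j_{r+1}>i_r.\tag{3.5}$$

*Step 3: cancelling the power.* Fix $0\le l\le M'$, and put
$$l_r:=l-\sum_{u=1}^r(j_u-i_u),\qquad q_r:=j_{r+1}-l_r .$$
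When $\mathcal G_r$ holds and $l_r\ge0$, put $W_r:=\|T^{l_r}x_{i_r}-x_{j_r}\|$.

Suppose that $\mathcal G_r$ holds and $l_r\ge h$. Then $r+1\le R$ by (3.5). By (3.3) and convexity, $W_r$ is at most the conditional mean of $\|T^{l_r}x_{i_r}-y_{j_{r+1}}\|$. If $j_{r+1}$ is not good, we bound this norm by $\Delta$ and stop. If it is good, then $q_r\ge0$ and the norm is at most
$$k_{l_r}\|x_{i_r}-T^{q_r}x_{j_{r+1}}\| .$$
Next replace $x_{i_r}$ by $y_{i_{r+1}}$ in the same way. If $i_{r+1}$ is not good, we obtain at most $k_{l_r}\Delta$ and stop. If it is good, then $i_{r+1}-q_r=l_{r+1}\ge0$, and we obtain at most $k_{l_r}k_{q_r}W_{r+1}$.

Repeat this until an index is not good or $l_r<h$. The exponents $l_r$ strictly decrease. The exponents $q_r$ strictly increase, because $q_{r+1}-q_r=j_{r+2}-i_{r+1}>0$. Hence the accumulated Lipschitz factor never exceeds $K^2$, and
$$W_0\le K^2\Delta\big(1-\mathbb P(\mathcal G_R)\big)+K^2\,\mathbb E\sum_{r=0}^R\mathbf 1_{\mathcal G_r\cap\{0\le l_r<h\}}W_r.\tag{3.6}$$

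*Step 4: averaging over $l$.* If $0\le u\le h$ and $i\le j\le i+h$, then
$$\|T^ux_i-x_j\|\le Kd_i+K\|x_i-x_{i+u}\|+d_{i+u}+\|x_{i+u}-x_j\|\le4K\sum_{s=i}^{i+h}d_s .$$
The chains do not depend on $l$. For each realization and each $r$, at most $h$ values of $l$ satisfy $0\le l_r<h$. Each integer $s$ lies in at most $h+1$ of the intervals $[i_r,i_r+h]$. By (3.1), the expectations in (3.6), summed over $l$, therefore total at most
$$4Kh(h+1)(t+1)\eta\lesssim mM'\eta .$$
Finally, $n-i_0\le2h$ and (3.1) give $\psi(l)\le W_0+2K(2h+1)\eta$. Together with (3.4), this proves (3.2). ∎

We state the upper bound with an additive tolerance, so that it also covers Hölder error bounds.

**Theorem 3.2.** *Let $T:C\to C$ be asymptotically nonexpansive with $F(T)\neq\emptyset$, and let (1.2) hold. There are $B,c>0$, depending only on $a,b,K$, with the following property. Let $\kappa\ge1$ and $\varepsilon\ge0$, and suppose that*
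$$\delta(x)\le\kappa\|x-Tx\|+\varepsilon\qquad\text{for all }x\in C\text{ with }\|x-x_1\|\le B\delta(x_1).$$
*Then the sequence (1.1) satisfies*
$$\delta(x_n)\le B\big(e^{-c(n-j)\kappa^{-2/3}}\delta(x_j)+\varepsilon\big)\qquad(1\le j\le n).\tag{3.7}$$
*In particular, under (1.4), $\{x_n\}$ converges strongly to some $x^*\in F(T)$, and for every $n\ge1$,*
$$\|x_n-x^*\|+\sup_{l\ge1}\|x_n-T^lx_n\|\lesssim e^{-c(n-1)\kappa^{-2/3}}\delta(x_1).$$

*Proof.* Let $\Lambda\ge1$, and put
$$m:=\lceil\Lambda\kappa^{1/3}\rceil,\qquad M:=\max\{m^2,\lceil\kappa\rceil\}.$$
Then $M/m^3\le2/\Lambda$. Given $N$, take $n$ from Proposition 3.1 and put $r:=\max_{l\le M}\|T^lx_n-x_n\|$.

Let $z$ be the point that Lemma 2.3 provides for $x_n$. Lemma 2.1 shows that $r$ and $\|x_n-x_1\|$ are both $\lesssim\delta(x_1)$. The hypothesis therefore applies to $z$ if $B$ is large. Since $\kappa\le M$,
$$\delta(x_n)\le\|x_n-z\|+\kappa\|z-Tz\|+\varepsilon\lesssim r+\varepsilon .$$
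With $N':=N+3m^2$, it follows that
$$E_{N'}\le E_n\le B_1\big(E_N-E_{N'}+\Lambda^{-2}E_N+\varepsilon^2\big),$$
where $B_1\ge1$ depends only on $a,b,K$. Choose $\Lambda^2=2B_1$. Then
$$E_{N+3m^2}\le\frac{2B_1+1}{2B_1+2}E_N+\varepsilon^2 .$$
Since $3m^2\lesssim\kappa^{2/3}$ and $\{E_n\}$ is nonincreasing, (3.7) follows.

For $n'\ge n$ and $l\ge1$, both $\|x_{n'}-x_n\|$ and $\|x_n-T^lx_n\|$ are at most $(1+K)\delta(x_n)$. As $F(T)$ is closed, this gives the last assertion. ∎

**Corollary 3.3.** *Let $T$ be as in Theorem 3.2 and let $0<\beta<1$. Suppose that on each bounded subset of $C$ we have $\delta(x)\le\lambda\|x-Tx\|^\beta$ for some $\lambda>0$. Then $\{x_n\}$ converges strongly to some $x^*\in F(T)$, and*
$$\|x_n-x^*\|=O(n^{-p}),\qquad p:=\frac{3\beta}{2(1-\beta)} .$$

*Proof.* For every $\kappa\ge1$, the hypothesis of Theorem 3.2 holds with $\varepsilon=\lambda^{1/(1-\beta)}\kappa^{-\beta/(1-\beta)}$. Fix $\Lambda\ge3$ with $Be^{-c\Lambda/3}\le2^{-p-1}$. For $n\ge\Lambda$, apply (3.7) with $j=\lceil n/2\rceil$ and $\kappa=(n/\Lambda)^{3/2}$. This gives
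$$n^p\delta(x_n)\le\tfrac12j^p\delta(x_j)+O(1).$$
Hence $n^p\delta(x_n)$ is bounded, and we conclude as in the theorem. ∎

We now show that the exponent $2/3$ cannot be improved, however long the iteration runs. The mapping below turns each point through an angle of order $1/\kappa$, which gives the error bound. The angle is tuned so that $j$ applications complete a whole number of turns on the $j$-th iterate. As in the example of Genel and Lindenstrauss [7], we prescribe orbits and then use Lemma 2.2.

**Theorem 3.4.** *For each $\alpha\in(0,1)$ there are $c',\kappa_0>0$ such that the following holds for every $\kappa\ge\kappa_0$. There exist a bounded closed convex subset $C$ of a separable real Hilbert space, a nonexpansive $T:C\to C$ satisfying (1.4) with $F(T)=\{0\}$, and $x_1\in C$, for which (1.1) with $\alpha_n\equiv\alpha$ gives*
$$\lim_{n\to\infty}\|x_n\|^{1/n}=\exp(-c'\kappa^{-2/3}).$$

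*Proof.* Put $\varepsilon:=\kappa^{-1/3}$ and $\theta:=\varepsilon^3$. A number $\gamma\in(0,\varepsilon]$ will be fixed in Step 2. In this proof, implied constants depend only on $\alpha$, and $\varepsilon$ is small.

*Step 1: the prescribed curves.* Regard $\mathcal H:=L^2(\mathbb Z\times\mathbb R;\mathbb C)$ as a real Hilbert space, and consider the group
$$(U_\tau v)(m,s):=e^{(2\pi im-\gamma)\tau}v(m,s-\tau).$$
Fix a smooth even function $\varphi$ that is positive on $(-1,1)$ and zero elsewhere. Define
$$g_t(s):=e^{-\gamma t}\varepsilon^{1/2}\varphi(\varepsilon(s-t)),\qquad c_j(m):=(2-|m-\theta j|)_+,\qquad R_j:=e^{-\alpha\gamma j},$$
$$X_j:=c_j\otimes g_{\alpha j},\qquad Y_j:=\frac{X_{j+1}-(1-\alpha)X_j}\alpha,\qquad e_j:=U_{-1}Y_j-X_j .$$
We shall construct a mapping whose $j$-th power sends $X_j$ to $Y_j$ for all large $j$.

The functions $X_j$ and $e_j$ are real, and $\|X_j\|\asymp R_j$. With $t=\alpha j-1$, we have
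$$\alpha e_j=c_j\otimes\big(g_{t+\alpha}-(1-\alpha)g_t-\alpha g_{t+1}\big)+(c_{j+1}-c_j)\otimes g_{t+\alpha}.$$
Here $\|c_{j+1}-c_j\|\lesssim\varepsilon^3$, and $\|\partial_t^p\partial_s^qg_t\|\lesssim\varepsilon^{p+q}e^{-\gamma t}$ for $p\le3$, $q\le2$. Taylor's formula gives, for $q=0,1,2$,
$$\begin{aligned}
\|\partial_s^qX_j\|+\varepsilon^{-2}\|\partial_s^qe_j\|&\lesssim R_j,\\
\|\partial_s^q(X_{j+1}-X_j)\|+\varepsilon^{-2}\|\partial_s^q(e_{j+1}-e_j)\|&\lesssim\varepsilon R_j.
\end{aligned}\tag{3.8}$$

Fix a smooth function $\chi$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$, and write $\dot\chi$ for its derivative. Let $j_0\ge\varepsilon^{-3}$ be a large integer. A *state* is a triple $(j,\tau,\zeta)$ with $j\ge j_0$, $0\le\tau\le1$ and $\zeta\in\mathbb C$, $|\zeta|=1$. To a state we attach
$$v:=\zeta U_\tau(X_j+\chi(\tau)e_j),\qquad f:=\zeta\dot\chi(\tau)U_\tau e_j .$$
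Then $\|v\|\asymp R_j$ and $\|f\|\lesssim\varepsilon^2R_j$. Both functions vanish unless $|m-\theta j|\le3$ and
$$s\in I_j:=[\alpha j-\varepsilon^{-1}-1,\ \alpha j+\varepsilon^{-1}+1].$$

Let $\bar s(u):=\langle su,u\rangle/\|u\|^2$ denote the barycentre of $u$ in the variable $s$. If $u,u'\ne0$ are supported over a common interval of length $\ell$, then normalizing them shows that
$$|\bar s(u)-\bar s(u')|\le4\ell\|u-u'\|/\|u\|.\tag{3.9}$$
Comparing $v$ with $\zeta U_\tau X_j$, we get
$$\bar s(v)=\alpha j+\tau+O(\varepsilon).\tag{3.10}$$
Put
$$\omega=\omega_j(\tau):=\bar s(v)/\alpha+\lambda_j\dot\chi(\tau),$$
where $\lambda_j$ is chosen so that $\int_0^1\omega_j(\tau)\,d\tau=j$. This function does not depend on $\zeta$. By (3.10), $\lambda_j=O(1)$ and $\omega=j+O(1)$. Finally, put
$$L_\omega:=2\pi i(m-\theta\omega)-\partial_s-\gamma,\qquad G:=\omega^{-1}(L_\omega v+f).$$
Note that $\langle L_\omega u,u\rangle=-\gamma\|u\|^2$ for smooth, compactly supported $u$.

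*Step 2: comparison of two states.* Primes refer to a second state. We claim that, for suitable $\gamma\asymp\varepsilon^2$ and $j_0$,
$$2\theta\langle G-G',v-v'\rangle+\|G-G'\|^2\le0\tag{3.11}$$
for any two states, and also when $(v',G')$ is replaced by $(0,0)$.

If $I_j\cap I_{j'}=\emptyset$, then (3.11) is the sum of the two inequalities comparing $v$ and $v'$ with $0$. In the other cases we shall show that
$$\omega\langle G-G',v-v'\rangle\le(B_2\varepsilon^2-\gamma)\|v-v'\|^2,\qquad\omega\|G-G'\|\le B_3\|v-v'\|,\tag{3.12}$$
with $B_2=B_2(\alpha)$ and $B_3=B_3(\alpha,\varepsilon)$. We then take $\gamma:=2B_2\varepsilon^2$, which is at most $\varepsilon$ for small $\varepsilon$, and $j_0$ so large that always $\omega\ge B_3^2/(\theta\gamma)$. This gives (3.11).

For $(v',G')=(0,0)$, (3.12) follows directly from Step 1. Suppose therefore that $I_j\cap I_{j'}\ne\emptyset$. Then $|j-j'|\lesssim1/\varepsilon$ and $R_{j'}\asymp R_j$, and all functions involved vanish for $|m-\theta j|>4$. Put $D:=\|v-v'\|/R_j$. By (3.9),
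$$|\bar s(v)-\bar s(v')|\lesssim D/\varepsilon .$$
We next prove that
$$|\omega-\omega'|\lesssim D/\varepsilon,\qquad\|f-f'\|\lesssim\varepsilon^2DR_j,\qquad\|\partial_s(v-v')\|\le B_4(\alpha,\varepsilon)DR_j.\tag{3.13}$$

*Case 1: $|\tau-\tau'|\le2/3$.* The complex number
$$\sum_m\int v(m+1,s)\overline{v(m,s)}\,ds$$
equals $e^{2\pi i\tau}$ times a positive number of order $R_j^2$. It changes by $O(DR_j^2)$ when $v$ is replaced by $v'$. Hence $|\tau-\tau'|\lesssim D$.

By (3.10), $\alpha|j-j'|\le O(D/\varepsilon)+O(\varepsilon)$. Since $j-j'$ is an integer and $\varepsilon$ is small, we get $|j-j'|\lesssim D/\varepsilon$. The first estimate in (3.13) follows.

Put $\tilde U_t:=e^{-2\pi i\theta jt}U_t$, with the same $j$ for both states. This group has generator $L_j$. Define $\tilde v,\tilde f,\tilde v',\tilde f'$ like $v,f,v',f'$, but with $\tilde U$ in place of $U$ and without the factors $\zeta,\zeta'$. Then
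$$(v,f)=\xi(\tilde v,\tilde f),\qquad(v',f')=\xi'(\tilde v',\tilde f'),\qquad|\xi|=|\xi'|=1 .$$
By (3.8),
$$\|\tilde v-\tilde v'\|+\|\partial_s(\tilde v-\tilde v')\|+\varepsilon^{-2}\|\tilde f-\tilde f'\|\lesssim\big(|\tau-\tau'|+\varepsilon|j-j'|\big)R_j\lesssim DR_j .$$
Also $|\xi-\xi'|\,\|\tilde v\|\le\|v-v'\|+\|\tilde v-\tilde v'\|$, so $|\xi-\xi'|\lesssim D$. This proves the other two estimates.

*Case 2: $|\tau-\tau'|>2/3$.* By symmetry, assume $\tau>2/3$ and $\tau'<1/3$. Then $\dot\chi$ vanishes at both points, which gives the first two estimates.

The function $v=\zeta U_{\tau-1}Y_j$ lives over an interval of length $2/\varepsilon+\alpha$. On each of the two end pieces of length $\alpha/2$, exactly one of the two terms of $Y_j$ is nonzero. So each piece carries norm at least $c(\alpha,\varepsilon)R_j$, with $c(\alpha,\varepsilon)>0$. The function $v'=\zeta'U_{\tau'}X_{j'}$ lives over an interval of length $2/\varepsilon$, and therefore vanishes on one of these pieces. Thus $D\ge c(\alpha,\varepsilon)$, and the third estimate follows from (3.8).

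This proves (3.13). Now write
$$\omega(G-G')=L_\omega(v-v')-2\pi i\theta(\omega-\omega')v'+(f-f')-(\omega-\omega')G'.$$
We have $\theta=\varepsilon^3$ and $\|G'\|\lesssim R_j/j_0\le\varepsilon^3R_j$. By (3.13), each of the last three terms has norm $O(\varepsilon^2\|v-v'\|)$. The first term has norm at most $(B_4+O(1))\|v-v'\|$, and its inner product with $v-v'$ is $-\gamma\|v-v'\|^2$. This proves (3.12), and hence (3.11).

*Step 3: the mapping.* By (3.11), the rule $\Psi v:=v+G/\theta$, $\Psi0:=0$ is well defined and nonexpansive. Extend $\Psi$ to $\mathcal H$ by Lemma 2.2.

The vector field $\theta(\Psi-I)$ is Lipschitz and dissipative, and it vanishes at $0$. Its flow $\Phi_t$, $t\ge0$, is therefore nonexpansive and fixes $0$. Moreover $\|\Phi_1x-x\|\le2\theta\|x\|$. The mapping $T_0:=e^{2\pi i\theta}\Phi_1$ is nonexpansive, fixes $0$, and satisfies
$$\|x-T_0x\|\ge(2\sin\pi\theta-2\theta)\|x\|\ge\theta\|x\|.\tag{3.14}$$

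Fix $j\ge j_0$ and introduce the time $t=\int_0^\tau\omega_j\in[0,j]$. For every unimodular $\zeta$, the curve
$$t\mapsto\zeta e^{-2\pi i\theta t}U_\tau(X_j+\chi(\tau)e_j)$$
has as its derivative the vector $G$ of the state $(j,\tau,\zeta e^{-2\pi i\theta t})$. It is thus a trajectory of the flow. By induction, $T_0^tX_j=U_\tau(X_j+\chi(\tau)e_j)$ for $t=0,1,\dots,j$. At $t=j$ we obtain $T_0^jX_j=Y_j$, that is,
$$X_{j+1}=(1-\alpha)X_j+\alpha T_0^jX_j\qquad(j\ge j_0).\tag{3.15}$$

*Step 4: the first $j_0$ iterates.* Put $\varrho:=(1-\alpha)^{1-j_0}\|X_{j_0}\|$ and $s_*:=2\varrho/\alpha$. In $\mathcal H\oplus\mathbb R$, define
$$C:=\{x:\|x\|\le\varrho\}\times[0,(1-\alpha)^{1-j_0}s_*],$$
$$T(x,s):=\big(\cos\psi(s)\,T_0x,\ 0\big),\qquad\psi(s):=\min\{\pi/2,\ (s-s_*)_+/\varrho\}.$$
For $\|y\|,\|y'\|\le\varrho$, adding the corresponding sine term to the left side shows that
$$\|y\cos\psi-y'\cos\psi'\|^2\le\|y-y'\|^2+2(1-\cos(\psi-\psi'))\langle y,y'\rangle\le\|y-y'\|^2+\varrho^2(\psi-\psi')^2 .$$
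Hence $T$ is a nonexpansive self-mapping of $C$.

For $s\le s_*$, (3.14) gives $\|(x,s)\|\le\kappa\|(x,s)-T(x,s)\|$. For $s>s_*$, the residual is at least $s\ge\|(x,s)\|/\sqrt2$. So $F(T)=\{0\}$ and (1.4) holds.

Start from $x_1:=(1-\alpha)^{1-j_0}(X_{j_0},s_*)$. For $n<j_0$, the last coordinate of $x_n$ exceeds $s_*+2\varrho$, so $Tx_n=0$ and $x_{n+1}=(1-\alpha)x_n$. For $n\ge j_0$, (3.15) gives
$$x_n=\big(X_n,\ (1-\alpha)^{n-j_0}s_*\big).$$
For small $\varepsilon$ we have $e^{-\alpha\gamma}>1-\alpha$, and so $\|x_n\|^{1/n}\to e^{-\alpha\gamma}$. The theorem follows with $c'=2\alpha B_2$. ∎

This behaviour is impossible for a mapping that is smooth at an interior limit.

**Theorem 3.5.** *Let $T$ be as in Theorem 3.2 and satisfy (1.4). Suppose that $x^*=\lim x_n$ is an interior point of $C$ and that, as $x\to x^*$,*
$$Tx=x^*+A(x-x^*)+O(\|x-x^*\|^{1+\beta})$$
*for a bounded linear operator $A$ and some $\beta\in(0,1]$. Put $\rho:=\limsup_n\|x_n-x^*\|^{1/n}$. Then the following hold.*

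(i) $\rho\le\sqrt{1-2\nu}$.

(ii) *If $\alpha_n\equiv1/2$ and $\beta=1$, then $\rho\le4^{-1/3}$. Equality holds for the rotation of the plane through $2\pi/3$, with any $x_1\neq0$.*

*Proof.* Translate so that $x^*=0$. Theorem 3.2 gives $\rho<1$. Since $A^l$ is the derivative of $T^l$ at $0$, we have $\|A^l\|\le K$. For small $x$,
$$T^nx-A^nx=\sum_{l=0}^{n-1}A^{n-1-l}\big(T(T^lx)-AT^lx\big)=O(n\|x\|^{1+\beta}).$$
Consequently,
$$x_{n+1}=\big((1-\alpha_n)I+\alpha_nA^n\big)x_n+r_n,\qquad\limsup_n\|r_n\|^{1/n}\le\rho^{1+\beta}.\tag{3.16}$$

We first show that $I-A$ has closed range. For $y\in H$ and small $t>0$, choose $p_t\in F(T)$ with
$$\|ty-p_t\|\le\kappa\|ty-T(ty)\|+t^2 .$$
Then $p_t/t$ is bounded and $(I-A)p_t=Tp_t-Ap_t=o(t)$. Passing to a weak cluster point gives
$$\operatorname{dist}(y,\ker(I-A))\le\kappa\|(I-A)y\|,$$
so the range is closed.

By the mean ergodic theorem for power bounded operators on reflexive spaces [11], $H$ is the topological direct sum of $\ker(I-A)$ and $\operatorname{ran}(I-A)$. Let $P$ be the associated projection onto the kernel, and let $A_0$ be the restriction of $A$ to the range. Then $I-A_0$ is invertible.

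Choose $\varepsilon\in(0,1)$ so that the disc $|z-1|\le\varepsilon$ misses the spectrum of the complexification of $A_0$. The resolvent has norm $O(n^2)$ on the boundary of the set $\Omega_n$ of Lemma 2.4. Cauchy's formula gives
$$\|Q_{j,n}(A_0)\|\le O(n^2)\max_{\Omega_n}|Q_{j,n}| .$$
From (3.16) and $x_n\to0$, we obtain
$$Px_n=-\sum_{j\ge n}Pr_j,$$
$$(I-P)x_n=Q_{1,n}(A_0)(I-P)x_1+\sum_{j=2}^nQ_{j,n}(A_0)(I-P)r_{j-1}.$$
Lemma 2.4(i) now yields $\rho\le\max\{\rho^{1+\beta},\sqrt{1-2\nu}\}$. Since $\rho<1$, this proves (i).

Under the hypotheses of (ii), Lemma 2.4(ii) yields $\rho\le\max\{e^{1/4}\rho^2,4^{-1/3}\}$. By (i), $e^{1/4}\rho\le e^{1/4}/\sqrt2<1$. Hence $\rho\le4^{-1/3}$. For the rotation through $2\pi/3$, successive steps multiply the norm by $\frac12,\frac12,1$ periodically, so $\rho=4^{-1/3}$. ∎

**Remark 3.6.** (a) Under (1.4), Theorem 3.2 bounds all four quantities considered in [15, Thm. 3.1] at every iterate, with no minimum over earlier indices.

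(b) For nonexpansive mappings, the rate of (1.3) obtained in [4] under the Hölder bound of Corollary 3.3 is $O(n^{-\beta/(2(1-\beta))})$. The corollary triples this exponent. No larger exponent is possible in a bound that is uniform over $T$ for given $\lambda$ and $\beta$. To see this, fix $n$ and rotate through $\theta=n^{-3/2}$ the disc whose radius $R$ satisfies $R^{1-\beta}=\lambda|1-e^{i\theta}|^\beta$. The Hölder bound holds, and $R$ has order $n^{-p}$. Starting on the boundary gives
$$\|x_n\|^2\ge R^2\prod_{j<n}(1-j^2\theta^2/4)\ge\tfrac{11}{12}R^2 .$$

(c) Our rates count steps, and step $n$ of (1.1) uses $n$ evaluations of $T$. Reducing the initial error by a factor $\epsilon\le1/2$ thus takes $O(\kappa^{4/3}\log^2(1/\epsilon))$ evaluations. On rotations, (1.3) needs order $\kappa^2\log(1/\epsilon)$ evaluations. So for fixed accuracy and large $\kappa$, the gain survives this way of counting. We do not claim optimality among all algorithms. For nonexpansive mappings, the bound of [13] shows that restarted Halpern iteration needs only $O(\kappa\log(1/\epsilon))$ evaluations.

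## 4. Final remarks

Under (1.2) and (1.4), with $a$, $b$ and a bound on $K$ fixed, the worst asymptotic convergence factor of the modified Mann iteration in Hilbert spaces is $1-\Theta(\kappa^{-2/3})$ as $\kappa\to\infty$. For the Krasnoselskii-Mann iteration of nonexpansive mappings it is $1-\Theta(\kappa^{-2})$. Smoothness at an interior limit removes $\kappa$ from the bound for the modified iteration, whereas the ordinary iteration attains its worst case on rotations.

The example in Theorem 3.4 uses a constant step and an infinite-dimensional space. We have not determined the exact order in a fixed finite dimension, or whether some special variable steps give a better asymptotic factor.

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B, **280**(1975), A1511-A1514.

[2] J.-B. Baillon, R.E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math., **178**, Dekker, New York, 1996, 51-81.

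[3] H.H. Bauschke, D. Noll, H.M. Phan, *Linear and strong convergence of algorithms involving averaged nonexpansive operators*, J. Math. Anal. Appl., **421**(2015), 1-20.

[4] J.M. Borwein, G. Li, M.K. Tam, *Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity*, arXiv:1510.06823.

[5] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24**(1967), 82-90.

[6] R. Cominetti, J.A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199**(2014), 757-772.

[7] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[8] K. Goebel, W.A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc., **35**(1972), 171-174.

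[9] U. Kohlenbach, L. Leuştean, *Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces*, J. Eur. Math. Soc., **12**(2010), 71-92.

[10] U. Kohlenbach, G. López-Acedo, A. Nicolae, *Moduli of regularity and rates of convergence for Fejér monotone sequences*, Israel J. Math., **232**(2019), 261-297.

[11] U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, 1985.

[12] J. Liang, J. Fadili, G. Peyré, *Convergence rates with inexact non-expansive operators*, Math. Program., **159**(2016), 403-434.

[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405-418.

[14] J. Schu, *Weak and strong convergence to fixed points of asymptotically nonexpansive mappings*, Bull. Austral. Math. Soc., **43**(1991), 153-159.

[15] Y. Shehu, *Rate of convergence of modified Mann iteration for asymptotically nonexpansive mappings*, Fixed Point Theory, **22**(2021), no. 2, 871-880.

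[16] C. Sudler, *An estimate for a restricted partition function*, Quart. J. Math. Oxford Ser. (2), **15**(1964), 1-10.

[17] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83-93.
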